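# A Deterministic Discretization of Quasi-Polynomial Size for Normal and Uniform Probabilities of Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random discretization of Fu and Wang replaces a multivariate distribution by finitely many independent points. Its authors argue that the main obstacle to evaluating an integral is low probability rather than high dimension. We prove a version of this thesis for deterministic methods. We construct an explicit list of at most $\exp(C\log^{41}(3km/\varepsilon))$ points in $\mathbb R^k$ which reproduces, within $\varepsilon$, the standard normal probability of every intersection of $m$ half-spaces. After a coordinatewise transformation, the same list serves the uniform distribution on the cube and other product distributions satisfying an analyticity condition. In the earlier explicit constructions known to us, the logarithm of the number of points grows as a power of $m$ or of $1/\varepsilon$. It follows that a normal orthant probability $p>0$, with an arbitrary and possibly singular rational covariance matrix, can be evaluated deterministically to relative error $\varepsilon$ in time quasi-polynomial in $k/(\varepsilon p)$ and polynomial in the input length. The proof rests on a relative form of Nazarov's surface area inequality. The exponent is large, and the result concerns complexity rather than practical computation.

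**Keywords:** discretization, multivariate normal probability, low probability, polyhedron, Gaussian surface area, derandomization, pseudorandom generator

**AMS Subject Classification:** Primary 65D30, 65C05, Secondary 60G15, 52A40, 68Q87

## 1. Introduction

Many calculations in multivariate statistics reduce to one of two problems about a polyhedron $K\subset\mathbb R^k$, given as an intersection of $m$ half-spaces:

1. Evaluating $p=P(Y\in K)$ for a normal vector $Y$ with an arbitrary covariance matrix. Orthant and rectangle probabilities are of this form.
2. Evaluating the volume $p$ of $K\cap[0,1]^k$ or, more generally, discretizing a density on the cube whose contours are such sets.

Fu and Wang (2002) approach sampling and integration by a non-iterative device. They replace the sample space by $n$ independent points and do all further work on this finite set. In discussing a six-dimensional orthant probability, they argue that such an integral is hard chiefly because its value is small.

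For points drawn independently from the underlying distribution this is easy to quantify: of order $1/(p\varepsilon^2)$ points give relative error $\varepsilon$ with high probability, in any dimension. Other randomized methods do much better for small $p$. See Genz (1992) and Botev (2017) for practical procedures, and Lovász and Vempala (2006) for polynomial-time guarantees.

For deterministic methods, dimension has remained an obstacle. Product grids and recursive integration (Miwa et al., 2003) have worst-case cost at least exponential in $k$. The interpolation method of Barvinok (2026) applies to Gaussian integrals under hypotheses that exclude complex zeros.

The closest earlier work concerns pseudorandom generators. It constructs explicit lists of $n$ points which approximate the probability of every polyhedron within an absolute error $\varepsilon$. Gopalan et al. (2010) treat a wide class of product distributions, with $\log n$ nearly linear in $m$. For the normal distribution, Harsha et al. (2012) obtained $\log n=\operatorname{poly}(\log m,1/\varepsilon)\log k$, and Chattopadhyay et al. (2019) improved this to $O(\log k)+\operatorname{poly}(\log m,1/\varepsilon)$. On the discrete cube, O'Donnell et al. (2022) obtained $\operatorname{poly}(\log m,1/\varepsilon)\log k$, and Kabanets et al. (2020) obtained $k^{1/2}m^{1/4}$ up to logarithmic factors. A small probability requires a small absolute error, and already for $m=k$ and $\varepsilon=1/k$ each of these bounds on $\log n$ is a power of $k$.

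In this paper we obtain
$$\log n\le C\log^{41}(3km/\varepsilon)$$
for the normal distribution and for the uniform distribution on $[0,1]^k$. To our knowledge this is the first bound which is polylogarithmic in $k$, $m$ and $1/\varepsilon$ simultaneously. No condition is imposed on the angles between the half-spaces, so none is needed on the covariance matrix in problem 1.

The form of the construction, a geometrically weighted sum of vectors with limited independence, is due to Kane (2014, 2015), who used it for polynomial threshold functions. What is new is its analysis for polyhedra, which requires bounds on derivatives of high order of the normal measure of a translated polyhedron. Such bounds are classical when the facets are orthogonal (Bentkus, 1990; Anderson et al., 1998), but they deteriorate when the normals are nearly dependent. This degeneracy has recently been addressed in the central limit theorem by Chernozhukov et al. (2026) and Lopes and Masini (2026). We handle derivatives of every order by showing that each face of non-negligible measure is thin in only a few directions.

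Section 2 proves the geometric and analytic estimates. Section 3 gives the algorithm and the main theorem. Section 4 contains examples, and Section 5 applies the theorem to the sampler of Fu and Wang. Low probabilities are treated in Section 6, and limitations in Section 7.

## 2. Notations and Preliminary Results

We write $\gamma$ for the standard normal distribution in the relevant dimension, $\varphi$ for its density, and $\Phi$ for the univariate distribution function. The symbols $X,X',X''$ denote independent standard normal vectors or variables. The orthogonal projection onto a subspace $V$ is $\Pi_V$. In this section $C$ and $c$ are positive absolute constants, which may change from line to line.

Let $P$ be a nonempty closed polyhedron whose affine hull $E$ has dimension $d$. Let $\gamma_P$ be the measure on $E$ with density $(2\pi)^{-d/2}e^{-|x|^2/2}$ with respect to $d$-dimensional volume, and put $g(P)=\gamma_P(P)\in(0,1]$. Denote the facets of $P$ by $F_i$ and their outer unit normals, taken parallel to $E$, by $\nu_i$. Define
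$$w_i=\frac{g(F_i)}{\sqrt{2\pi}\,g(P)}.$$
Thus $\sum_i w_i$ is the ratio of the Gaussian surface area of $P$ to its Gaussian measure.

We use three standard facts. First, if $v$ is a polynomial vector field parallel to $E$, the divergence theorem in $E$ gives
$$\int_P\frac{\operatorname{div}_E(\varphi v)}{\varphi}\,d\gamma_P=\frac1{\sqrt{2\pi}}\sum_i\int_{F_i}\langle v,\nu_i\rangle\,d\gamma_{F_i}.\tag{1}$$
Second, if $P=\{x:\langle\nu_i,x\rangle\le b_i\text{ for all }i\}$ has full dimension and $\alpha_i\ge0$, then for $t\ge0$
$$\gamma\{x:\langle\nu_i,x\rangle\le b_i-t\alpha_i\text{ for all }i\}\le\gamma(P)\exp\Big(-t\sum_iw_i\alpha_i\Big).\tag{2}$$
Indeed, marginals of log-concave functions are log-concave (Prékopa, 1973), so the left side is log-concave in $t$. Its logarithmic derivative at zero is $-\sum_iw_i\alpha_i$. Third, a random variable $\xi$ with a symmetric log-concave density satisfies $\mathbb E\xi^2\le2(\mathbb E|\xi|)^2$ (Karlin et al., 1961).

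LEMMA 1 *There is a constant $C_1\ge1$ such that, for every $P$ and all vectors $y_1,\dots,y_j$,*
$$\int_P\frac{|\partial_{y_1}\cdots\partial_{y_j}\varphi|}{\varphi}\,d\gamma_P\le g(P)\Big[C_1\Big(j+\log\frac1{g(P)}\Big)\Big]^{j/2}|y_1|\cdots|y_j|.$$

Proof: Write $x\in E$ as $x_0+x_1$, where $x_0$ is the point of $E$ nearest to the origin. For a unit vector $e$, the Cauchy–Schwarz inequality gives $\langle x,e\rangle^2\le|x_0|^2+\langle x_1,e_1\rangle^2$, where $e_1$ is the normalized component of $e$ parallel to $E$, or zero. Hence
$$\int_Ee^{\langle x,e\rangle^2/4}\,d\gamma_P\le\sqrt2.$$
Under the probability measure $\gamma_P/g(P)$ on $P$, the variable $\langle x,e\rangle^2$ therefore exceeds $4\log(\sqrt2/g(P))+4t$ with probability at most $e^{-t}$. So for $j\ge1$ the $L^j$ norm of $\langle x,e\rangle$ is at most $C(j+\log(1/g(P)))^{1/2}$.

Differentiating the identity $\varphi(x+y)=\varphi(x)\,\mathbb E\,e^{-\langle x+\mathrm iX,y\rangle}$ gives
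$$\partial_{y_1}\cdots\partial_{y_j}\varphi(x)=(-1)^j\varphi(x)\,\mathbb E\prod_{s=1}^j\langle x+\mathrm iX,y_s\rangle.$$
The lemma follows from Hölder's inequality. ■

Nazarov's inequality states that a polyhedron with $m\ge2$ facets has Gaussian surface area at most $C\sqrt{\log m}$ (Nazarov, 2003; Klivans et al., 2008). It bounds $\sum_iw_i$ only by $C\sqrt{\log m}/g(P)$. We need a bound which is polylogarithmic in $1/g(P)$, and we obtain one by discarding a subspace of small dimension. The first step compares surface area with the behavior of two correlated normal vectors, a classical theme (Ledoux, 1994).

LEMMA 2 *Let $P$ have full dimension, let $3/4\le\rho<1$, and suppose $\gamma(\rho P)\ge e^{-\Lambda}$. Then there is a subspace $U$ with*
$$\dim U\le21\Lambda,\qquad\sum_iw_i\operatorname{dist}(\nu_i,U)\le\frac{4\Lambda}{\sqrt{1-\rho^2}}.$$

Proof: Put $\theta=\sqrt{1-\rho^2}$ and $N(z)=\sum_iw_i|\langle\nu_i,z\rangle|$. The standard normal vectors $\rho X+\theta X'$ and $\rho X-\theta X'$ have correlation $2\rho^2-1>0$. They can thus be represented as conditionally independent and identically distributed. By Jensen's inequality, both lie in $\rho P$ with probability at least $e^{-2\Lambda}$.

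This event says that $\langle\nu_i,X\rangle\le b_i-(\theta/\rho)|\langle\nu_i,X'\rangle|$ for all $i$. Applying (2) conditionally on $X'$ gives
$$Z:=\mathbb E\,e^{-\theta N(X')}\ge e^{-2\Lambda}.$$
Let $\mu$ be the probability measure with density $e^{-\theta N}/Z$ with respect to $\gamma$. It is symmetric and log-concave, and its relative entropy satisfies
$$\operatorname{KL}(\mu\,\|\,\gamma)+\theta\int N\,d\mu=-\log Z\le2\Lambda.\tag{3}$$

Let $\lambda_j$ be the eigenvalues of the covariance matrix of $\mu$. The normal law has maximal entropy for a given covariance, so
$$\operatorname{KL}(\mu\,\|\,\gamma)\ge\tfrac12\sum_j(\lambda_j-1-\log\lambda_j).$$
All terms are nonnegative, and each eigenvalue below $1/2$ contributes more than $0.096$. Hence the corresponding eigenvectors span a subspace $U$ of dimension at most $21\Lambda$.

Under $\mu$, the variable $\langle\nu_i,z\rangle$ has variance at least $\operatorname{dist}(\nu_i,U)^2/2$. Its mean absolute value is therefore at least $\operatorname{dist}(\nu_i,U)/2$. Now use the bound on $\int N\,d\mu$ in (3). ■

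THEOREM 1 *Let $P$ be a polyhedron with at most $m$ facets. Suppose $\Lambda\ge\max(1,\log m)$ and $g(P)\ge e^{-\Lambda}$. Then:*

1. *There is a subspace $U$ of dimension at most $42\Lambda$ with $\sum_iw_i\operatorname{dist}(\nu_i,U)\le C\Lambda^{3/2}$.*
2. *There is a subspace $V$, spanned by at most $42\Lambda$ of the normals $\nu_i$, with $\sum_iw_i\operatorname{dist}(\nu_i,V)\le C_2\Lambda^{5/2}$, where $C_2$ is an absolute constant.*

Proof: We may assume that $P$ has a facet. Translate $E$ so that its point nearest to the origin moves to the origin. This multiplies $g(P)$ and all $g(F_i)$ by the same factor, which is at least one, and leaves $w_i$ and $\nu_i$ unchanged. So we may take $P$ to have full dimension in $\mathbb R^d$.

1. Put $h(t)=-\log\gamma(tP)$. Let $\rho$ be the smallest number in $[3/4,1]$ such that $h\le2\Lambda$ on $[\rho,1]$. By continuity $\rho<1$. It suffices to prove
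$$1-\rho\ge c/\Lambda,\tag{4}$$
because Lemma 2, with $2\Lambda$ in place of $\Lambda$, then gives the assertion. If $\rho=3/4$, then (4) holds. Otherwise $h(\rho)=2\Lambda$.

Fix $t\in(\rho,1]$, and for the moment let $F_i$ and $w_i$ refer to $tP$. Apply Lemma 2 to $tP$ with ratio $\rho/t$. Since $1-\rho^2/t^2\ge t-\rho$, we obtain a subspace $U$ with
$$\dim U\le42\Lambda,\qquad\sum_iw_i\operatorname{dist}(\nu_i,U)\le\frac{8\Lambda}{\sqrt{t-\rho}}.$$
Direct differentiation gives
$$-th'(t)=\frac1{\gamma(tP)}\int_{tP}(d-|x|^2)\,d\gamma,$$
and the integrand can be written as
$$d-|x|^2=\dim U-|\Pi_Ux|^2+\frac{\operatorname{div}(\varphi\,\Pi_{U^\perp}x)}{\varphi}.$$
By (1), and by Lemma 1 on each facet with $j=1$ and $y_1=\Pi_{U^\perp}\nu_i$,
$$-th'(t)\le\dim U+C\sum_iw_i\operatorname{dist}(\nu_i,U)\Big(1+\log\frac1{g(F_i)}\Big)^{1/2}.$$

The facets with $g(F_i)\ge e^{-4\Lambda}$ contribute at most $C\Lambda^{3/2}/\sqrt{t-\rho}$. Each other facet contributes at most $Ce^{2\Lambda}g(F_i)^{3/4}\le Ce^{-\Lambda}$, and there are at most $e^\Lambda$ of them. Hence $-h'(t)\le C\Lambda^{3/2}/\sqrt{t-\rho}$. Integration over $(\rho,1]$ yields
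$$\Lambda\le h(\rho)-h(1)\le C\Lambda^{3/2}\sqrt{1-\rho},$$
which is (4).

2. Take $U$ from part 1 and put $d_i=\operatorname{dist}(\nu_i,U)+1/\sum_jw_j$. Among the vectors $\Pi_U\nu_i/d_i$, choose a basis of their span having maximal volume, with index set $J$. By Cramer's rule,
$$\Pi_U\nu_i/d_i=\sum_{j\in J}c_{ij}\Pi_U\nu_j/d_j,\qquad|c_{ij}|\le1.$$
Thus $\nu_i/d_i-\sum_{j\in J}c_{ij}\nu_j/d_j$ is orthogonal to $U$. Since $|\Pi_{U^\perp}\nu_j|\le d_j$ for every $j$, its length is at most $1+|J|$. For $V=\operatorname{span}\{\nu_j:j\in J\}$ we obtain $\operatorname{dist}(\nu_i,V)\le(1+42\Lambda)d_i$. Multiply by $w_i$ and sum. ■

Passing to a subspace spanned by the given vectors, as in part 2, is familiar in subspace approximation (Deshpande and Varadarajan, 2007). Its purpose here is that there are few such subspaces, so a random vector has small projections on all of them at once.

THEOREM 2 *Let $K=\{x\in\mathbb R^k:\langle a_s,x\rangle\le b_s,\ s=1,\dots,m\}$, let $r\ge1$ be an integer, and let $\Lambda\ge r\log(3km)$. For $y\in\mathbb R^k$ define*
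$$\|y\|_*=\max\Big\{\frac{|y|}{\sqrt k},\ \max_V|\Pi_Vy|\Big\},$$
*where $V$ ranges over the subspaces spanned by at most $43\Lambda$ of the vectors $a_s$. Then, for all real $z$,*
$$\Big|\frac{d^r}{dz^r}\gamma(K+zy)\Big|\le\big(C\Lambda^{5/2}\|y\|_*\big)^r.$$

Proof: We may assume that $K$ has interior points and that $\|y\|_*=1$. Translation does not change the $a_s$, so we may take $z=0$. For a nonempty face $P$ of $K$, including $K$ itself, define
$$I(P;y_1,\dots,y_j;t)=\int_P\frac{\partial_{y_1}\cdots\partial_{y_j}\partial_y^t\varphi}{\varphi}\,d\gamma_P.$$
The derivative to be bounded is $I(K;\emptyset;r)$. Put
$$A=(2C_1\Lambda)^{1/2},\qquad M=A+C_2\Lambda^{5/2},\qquad\Delta=(A\sqrt k)^re^{-\Lambda}.$$
We prove by induction on $t$ that
$$|I(P;y_1,\dots,y_j;t)|\le A^jM^tg(P)+(m+1)^t\Delta\tag{5}$$
whenever $\operatorname{codim}P+j+t\le r$ and $|y_1|,\dots,|y_j|\le1$.

If $g(P)<e^{-\Lambda}$, Lemma 1 bounds the left side of (5) by $\Delta$. Here we use $|y|\le\sqrt k$, $r\le\Lambda$, and the fact that $e^{-u}(r+u)^{r/2}$ decreases for $u\ge0$. If $g(P)\ge e^{-\Lambda}$ and $t=0$, Lemma 1 gives the bound $A^jg(P)$.

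Now let $g(P)\ge e^{-\Lambda}$ and $t\ge1$. The face $P$ has at most $m$ facets. Take $V$ from Theorem 1(2), and let $V'$ be the sum of $V$ and the space of vectors normal to the affine hull of $P$. That normal space is spanned by $\operatorname{codim}P\le r-1$ of the $a_s$, and modulo it each $\nu_i$ is a nonzero multiple of some $a_s$. Hence $V'$ and each $V'+\mathbb R\nu_i$ are spanned by at most $43\Lambda$ of the $a_s$.

Write $y'=\Pi_{V'}y$ and $y''=y-y'$. Then $|y'|\le1$, the vector $y''$ is parallel to $P$, and
$$|\langle y'',\nu_i\rangle|=|\langle y,\nu_i-\Pi_{V'}\nu_i\rangle|\le\operatorname{dist}(\nu_i,V)\le1.$$
Split one factor $\partial_y$ as $\partial_{y'}+\partial_{y''}$, and apply (1) to the second part:
$$I(P;y_1,\dots,y_j;t)=I(P;y_1,\dots,y_j,y';t-1)+\frac1{\sqrt{2\pi}}\sum_i\langle y'',\nu_i\rangle\,I(F_i;y_1,\dots,y_j;t-1).$$
By the induction hypothesis, the absolute value of this expression is at most
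$$A^jM^{t-1}g(P)\Big(A+\sum_iw_i\operatorname{dist}(\nu_i,V)\Big)+(m+1)^t\Delta.$$
Theorem 1(2) now gives (5). Finally, $(m+1)^r\Delta\le A^r$ by the choice of $\Lambda$, so $|I(K;\emptyset;r)|\le2M^r$. ■

## 3. The Algorithm

We treat normal and uniform distributions together. Fix $H\ge2$. Call a function $T:\mathbb R\to\mathbb R$ *$H$-regular* if $T'>0$ and, for every real $a$, it extends analytically to the disc
$$|z-a|\le\frac1{H(1+|a|)}$$
with $|T'(z)|\le HT'(a)$ there. The identity and $\Phi$ are $2$-regular (see Section 4). Given $H$-regular $T_1,\dots,T_k$, write $T(x)=(T_1(x_1),\dots,T_k(x_k))$. The target is the distribution of $T(X)$.

In this section constants may depend on $H$, and $\ell_0$ is a sufficiently large integer depending only on $H$. Given $k,m\ge1$ and $0<\varepsilon<1$, put
$$\ell=\max\{\ell_0,\lceil\log(3km/\varepsilon)\rceil\},$$
$$\delta=\ell^{-34},\qquad L=\ell^{36},\qquad R=100\ell^3,\qquad q=2^{\ell^2},\qquad\omega=e^{-\ell^2/4}.$$
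The algorithm has three steps.

### 3.1. *Discretization*

Label the elements of the field $\mathbb F_q$ by $0,1,\dots,q-1$. To each polynomial $\pi$ over $\mathbb F_q$ of degree less than $R$, attach the vector
$$y(\pi)=\Big(\Phi^{-1}\Big(\frac{\pi(j)+1/2}{q}\Big)\Big)_{j=1}^k.$$
If $\pi$ is uniformly distributed, the values $\pi(j)$ are uniform, and any $R$ of them are independent.

### 3.2. *Superposition*

To each sequence $(\pi_0,\dots,\pi_{L-1})$ of such polynomials, attach the node
$$x=\sum_{t=0}^{L-1}c_t\,y(\pi_t),\qquad c_t=\delta^{1/2}(1-\delta)^{t/2}.\tag{6}$$
Each coordinate of each node may be rounded in any way by at most $\omega$. List the nodes, with repetitions, as $x^{(1)},\dots,x^{(n)}$.

### 3.3. *Counting*

Estimate $P(T(X)\in K)$ by
$$\hat p=\frac1n\#\{i:T(x^{(i)})\in K\}.$$

THEOREM 3 *The nodes depend only on $H,k,m$ and $\varepsilon$, and have the following properties.*

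1. *Their number is $n=2^{100\ell^{41}}$, and each can be computed from its index in time polynomial in $k$ and $\ell$.*
2. *For all $H$-regular $T_1,\dots,T_k$, and every intersection $K$ of at most $m$ open or closed half-spaces,*
$$|\hat p-P(T(X)\in K)|\le\varepsilon.$$

The proof uses two lemmas. The first says that a polyhedron cannot detect limited independence in a small perturbation of a normal vector.

LEMMA 3 *Let $Z\in\mathbb R^k$ have $R$-wise independent coordinates, each confined to an interval of length $\ell^{-6}$. Let $Z'$ have independent coordinates with the same marginal laws, and let $X$ be independent of both. Then every intersection $K$ of at most $m$ half-spaces satisfies*
$$|P(Z+X\in K)-P(Z'+X\in K)|\le e^{-3\ell}.$$

Proof: After translating $K$, we may assume $\mathbb EZ_j=0$ and $|Z_j|\le\ell^{-6}$. Put $u(y)=\gamma(K-y)$, and let $u_0$ be its Taylor polynomial of degree $\ell-1$ at the origin. Limited independence gives $\mathbb Eu_0(Z)=\mathbb Eu_0(Z')$. Theorem 2, with $r=\ell$ and $\Lambda=\ell^2$, gives
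$$|u(y)-u_0(y)|\le(C\ell^5\|y\|_*)^\ell/\ell!.\tag{7}$$

A centered variable in $[-1,1]$ is dominated in convex order by a random sign, and hence by $\sqrt{\pi/2}$ times a standard normal variable. Also, $|\Pi_Vy|^R$ is a convex polynomial of degree $R$. For $\dim V\le43\ell^2$ it follows that
$$\mathbb E|\Pi_VZ|^R=\mathbb E|\Pi_VZ'|^R\le\big(\sqrt{\pi/2}\,\ell^{-6}\big)^R(\dim V+R)^{R/2}\le(15\ell^{-9/2})^R.$$
At most $(m+1)^{43\ell^2}\le e^{43\ell^3}$ subspaces occur in the definition of $\|\cdot\|_*$, and $|Z|/\sqrt k\le\ell^{-6}$. By Markov's inequality,
$$P(\|Z\|_*>41\ell^{-9/2})\le e^{43\ell^3-R}\le e^{-\ell^3}.$$

Outside this event, (7) is at most $(C\ell^{-1/2})^\ell$. On the event, use the bound $|\partial_y^ju|\le|y|^j\sqrt{j!}$, which follows from the $L^2$ norm of the Hermite polynomials. Since $|Z|\le e^\ell$, it gives $|u_0(Z)|\le\ell e^{\ell^2}$. Therefore
$$\mathbb E|u(Z)-u_0(Z)|\le(C\ell^{-1/2})^\ell+(1+\ell e^{\ell^2})e^{-\ell^3}\le\tfrac12e^{-3\ell}.$$
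The same bound holds for $Z'$. ■

The second lemma recovers an exactly normal component from a slightly nonlinear function of a normal variable. Put $D=3\sqrt\ell$, so that $e^{-D^2/2}=e^{-9\ell/2}$.

LEMMA 4 *Let $\psi:\mathbb R\to\mathbb R$ be measurable and extend analytically to the disc $|z|\le6D$, with $|\psi(z)-z|\le\ell^{-7}$ there. Then there is an increasing function $\zeta$ with $\sup_x|\zeta(x)-x|\le\ell^{-6}/2$ such that the laws of*
$$\psi(X)\qquad\text{and}\qquad\frac{\zeta(X')+X''}{\sqrt2}$$
*are within $Ce^{-D^2/2}$ in total variation.*

Proof: By Rouché's theorem, $\psi$ has an analytic inverse $\chi$ on $|z|\le5D$. It is real at real points and satisfies $|\chi(z)-z|\le\ell^{-7}$. By Cauchy's estimate, $|\chi'-1|\le\ell^{-7}$ on $|z|\le4D$. On that disc, the function
$$v(z)=\chi'(z)e^{(z^2-\chi(z)^2)/2}-1$$
thus satisfies $|v|\le C\ell^{-13/2}$. Apart from a mass of at most $Ce^{-D^2/2}$, the law of $\psi(X)$ is given by the density $(1+v)\varphi$ on $[-D,D]$.

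Define the real function
$$\tilde v(x)=\mathbb E\big[v(\sqrt2x+\mathrm iX');\ |X'|\le D\big]\quad\text{for }|x|\le2D,$$
and put $\tilde v=0$ elsewhere. Then $|\tilde v|\le C\ell^{-13/2}$. The image of the measure $(1+\tilde v(x'))\varphi(x')\varphi(x'')\,dx'dx''$ under $(x',x'')\mapsto(x'+x'')/\sqrt2$ has density
$$\varphi(x)\Big(1+\mathbb E\,\tilde v\Big(\frac{x+X}{\sqrt2}\Big)\Big).\tag{8}$$

For $|x|\le D$, the expectation in (8) is the integral of $v(x+X+\mathrm iX')$ over an event containing $\{X^2+X'^2\le D^2\}$. The latter event has probability $1-e^{-D^2/2}$. Conditionally on it, the mean value property gives exactly $v(x)$. So the expectation equals $v(x)+O(e^{-D^2/2})$. It follows that (8) is within $Ce^{-D^2/2}$ of the law of $\psi(X)$ in total variation.

In particular, $(1+\tilde v)\varphi$ has mass $1+O(e^{-D^2/2})$. After normalization it is a probability density whose ratio to $\varphi$ is $1+O(\ell^{-13/2})$, uniformly. Let $\zeta$ be the increasing map carrying $\varphi$ to this density. For $x\ge0$,
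$$1-\Phi(x)=\big(1+O(\ell^{-13/2})\big)\big(1-\Phi(\zeta(x))\big),$$
so $\zeta(x)\ge-1$. The derivative of $\log(1-\Phi)$ is at most $-c$ on $[-1,\infty)$, whence $|\zeta(x)-x|\le C\ell^{-13/2}\le\ell^{-6}/2$. For $x<0$ use the lower tails. ■

Proof of Theorem 3:

1. There are $q^{RL}=2^{100\ell^{41}}$ sequences of polynomials. The field can be constructed deterministically in time polynomial in $\ell$ (Shoup, 1990). Evaluating (6) to accuracy $\omega$ requires only polynomially many digits.

2. We first replace the summands of (6) one at a time, as in Kane (2014), and then account for rounding.

*The hybrid vectors.* Choose $\pi_0,\dots,\pi_{L-1}$ independently and uniformly, and let $x$ be the corresponding node. With independent $U_{tj}$ uniform on $(0,1)$, put
$$Y^{(t)}_j=\Phi^{-1}\big((\pi_t(j)+U_{tj})/q\big).$$
The vectors $Y^{(t)}$ are independent, and each has $R$-wise independent standard normal coordinates. Define
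$$W^{(t)}=\sum_{i<t}c_iY^{(i)}+(1-\delta)^{t/2}X,\qquad0\le t\le L.$$
Then $W^{(0)}=X$, and every coordinate of every $W^{(t)}$ is standard normal. We claim that, for each $K$ as in the theorem,
$$|P(T(W^{(t+1)})\in K)-P(T(W^{(t)})\in K)|\le2e^{-3\ell}.\tag{9}$$

*One replacement.* Put $\tau=(1-\delta)^{t/2}$ and $h=\tau\ell^{-9}$, so that $c_t=h\ell^{-8}$. Let
$$a=\sum_{i<t}c_iY^{(i)}+\tau(1-\delta-\ell^{-18})^{1/2}X^*,$$
where $X^*$ is a further independent standard normal vector. Both $W^{(t+1)}$ and $W^{(t)}$ have laws of the form
$$a+h(\ell^{-8}Y+X),$$
with $a$, $Y$ and $X$ independent. In the first case $Y=Y^{(t)}$, and in the second $Y$ is a standard normal vector.

Each $a_j$ is centered normal with variance at most one. At a cost of $Cke^{-D^2/2}$, we may therefore fix $a$ with $\max_j|a_j|\le D$, and replace $\ell^{-8}Y_j$ by
$$s_j=\ell^{-8}Y_j\mathbf 1\{|Y_j|\le D\}.$$
For $|s|\le\ell^{-8}D$ define
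$$\psi_{j,s}(z)=\frac{T_j(a_j+h(s+z))-T_j(a_j)}{hT_j'(a_j)}.$$
Regularity and the Schwarz lemma give $|T_j'(a_j+v)/T_j'(a_j)-1|\le CD|v|$ for $|v|\le7Dh$. Hence, for $|z|\le6D$,
$$|\psi_{j,s}(z)-z|\le|s|+ChD^3\le\ell^{-7}.$$
The event in (9) now says that $(\psi_{j,s_j}(X_j))_j$ belongs to a polyhedron $K'$, which has at most $m$ constraints and does not depend on the $s_j$.

Conditionally on the $s_j$, apply Lemma 4 to each coordinate. At a further cost of $Cke^{-D^2/2}$, we may replace this vector by $(Z+X'')/\sqrt2$, where $Z_j=\zeta_{j,s_j}(X_j')$. The construction in Lemma 4 is measurable in $s$.

Now condition on $X'$ instead. Each $Z_j$ is a function of $Y_j$ alone and lies within $\ell^{-6}/2$ of $X_j'$. Its coordinates being $R$-wise independent in the first case and independent in the second, $Z$ satisfies the hypotheses of Lemma 3. Applying that lemma to $\sqrt2K'$, and using $k\le e^\ell$, proves (9). Summation gives
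$$|P(T(W^{(L)})\in K)-P(T(X)\in K)|\le2Le^{-3\ell}\le e^{-2\ell}.\tag{10}$$

*Rounding.* Monotonicity of $\Phi^{-1}$ and the normal tail bound give $\mathbb E|Y_j^{(t)}-y(\pi_t)_j|\le C\sqrt{\log q}/q$. Also $(1-\delta)^{L/2}\le e^{-\ell^2/2}$. By Markov's inequality and the normal tail bound, outside an event of probability $e^{-3\ell}$,
$$\max_j|x_j-W_j^{(L)}|\le2\omega,\qquad\max_j|W_j^{(L)}|\le D.\tag{11}$$

Rescale the coordinates of $K$ so that $T_j'(0)=1$. Cauchy's estimate gives $|T_j''(a)|\le H^2(1+|a|)T_j'(a)$. Hence $e^{-C_3\ell}\le T_j'\le e^{C_3\ell}$ on $[-D-1,D+1]$, for a constant $C_3$. Scale each inequality defining $K$ so that its largest coefficient has absolute value one. Let $K^+$ and $K^-$ be obtained by relaxing and tightening every inequality by $\beta=3k\omega e^{C_3\ell}$. Under (11),
$$T(W^{(L)})\in K^-\ \Longrightarrow\ T(x)\in K\ \Longrightarrow\ T(W^{(L)})\in K^+.$$

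For each inequality, condition on all coordinates of $X$ except one having coefficient $\pm1$. This shows that
$$P(T(X)\in K^+\setminus K^-)\le m\big(2\beta e^{C_3\ell}+2e^{-D^2/2}\big)\le e^{-3\ell}.$$
Since $\hat p=P(T(x)\in K)$, applying (10) to $K^+$ and $K^-$ gives
$$|\hat p-P(T(X)\in K)|\le e^{-2\ell}+2e^{-3\ell}\le e^{-\ell}\le\varepsilon.\qquad■$$

REMARK 1 The method is non-iterative, and one list serves every polyhedron with at most $m$ constraints. In the terminology of derandomization, it is a pseudorandom generator with seed length $O(\log^{41}(3km/\varepsilon))$.

## 4. Examples

The first two examples identify distributions covered by Theorem 3. The third explains the form of Theorem 1.

EXAMPLE 1 The identity is $2$-regular. If $Y=\mu+BX$ for any vector $\mu$ and matrix $B$, then $m$ linear inequalities in $Y$ are $m$ linear inequalities in $X$. The points $\mu+Bx^{(i)}$ therefore discretize every normal distribution on $\mathbb R^k$, with no loss when the covariance matrix is singular or nearly so.

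EXAMPLE 2 If $a$ is real and $|z-a|\le1/(2(1+|a|))$, then
$$\frac{|\varphi(z)|}{\varphi(a)}\le e^{|a||z-a|+|z-a|^2/2}\le e^{1/2}<2.$$
Thus $\Phi$ is $2$-regular, and the points $u^{(i)}=(\Phi(x_1^{(i)}),\dots,\Phi(x_k^{(i)}))$ discretize the uniform distribution on the cube. The exponential function is also $2$-regular. So the same nodes handle linear inequalities in any combination of independent normal, uniform and standard lognormal variables.

EXAMPLE 3 For the slab $\{|x_1|\le e^{-\Lambda}\}$, the sum $\sum_iw_i$ is of order $e^\Lambda$. The exceptional subspace in Theorem 1 is therefore necessary.

The exponent $3/2$ in Theorem 1(1) cannot be lowered either. Let $P=\{x\in\mathbb R^m:x_i\le b\text{ for all }i\}$, where $\Phi(b)^m=1/m$, and take $\Lambda=\log m$. Each $w_i=\varphi(b)/\Phi(b)$ is of order $\Lambda^{3/2}/m$. For every subspace $U$,
$$\sum_i\operatorname{dist}(\nu_i,U)\ge\sum_i\operatorname{dist}(\nu_i,U)^2=m-\dim U.$$

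## 5. Applications

With one point in each contour, the sampler of Fu and Wang (2002) draws from a set of uniform points with probabilities proportional to the density. When the contours are polyhedral, their random points can be replaced by the points $u^{(i)}$ of Example 2.

COROLLARY 1 *Let $f\ge0$ be bounded and not identically zero on $[0,1]^k$, with $\int f\ge p\sup f$ for some $p>0$. Suppose every set $\{f>t\}$ is the intersection of the cube with at most $m$ half-spaces. For $0<\varepsilon<1$, construct the points $u^{(i)}$ for $2m$ half-spaces and error $\varepsilon p/2$. Then every intersection $K$ of at most $m$ half-spaces satisfies*
$$\left|\frac{\sum_if(u^{(i)})\mathbf 1_K(u^{(i)})}{\sum_if(u^{(i)})}-\frac{\int_Kf}{\int f}\right|\le\varepsilon.$$

Proof: Take $\sup f=1$ and write $f=\int_0^1\mathbf 1\{f>t\}\,dt$. Let $\hat a$ and $\hat b$ be the two sums divided by $n$, and let $a=\int_Kf$ and $b=\int f$. Theorem 3 gives $|\hat a-a|\le\varepsilon p/2$ and $|\hat b-b|\le\varepsilon p/2$, so $\hat b>0$. Since $\hat a\le\hat b$,
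$$|\hat a/\hat b-a/b|\le\big(|\hat a-a|+|\hat b-b|\big)/b\le\varepsilon.\qquad■$$

The contour condition holds, for instance, for any nonincreasing function of a maximum of $m$ affine functions. The normalizing constant of $f$ is not needed beyond the lower bound $p$.

REMARK 2 Because the error enters only logarithmically, we can also add up many polyhedral probabilities. The event that at most $j$ of $m$ linear inequalities fail is a disjoint union of at most $(m+1)^j$ polyhedra with $m$ constraints. Its probability is therefore approximated within $\varepsilon$ with
$$\log n\le C\big(j\log(m+1)+\log(3km/\varepsilon)\big)^{41}.$$
This covers the distribution functions of the largest few order statistics of a correlated normal vector.

## 6. Curse of Low Probability

We return to the question raised by the orthant example of Fu and Wang (2002). For a discretization fixed in advance, some dependence on $p$ is unavoidable: any $n$ points miss an open slab of probability at least $1/(n+1)$. The next theorem shows that a deterministic method need pay only quasi-polynomially for both the small probability and the dimension.

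THEOREM 4 *Let $K\subset\mathbb R^k$ be given by $m$ rational linear inequalities, and let $p$ be either*

1. *$P(Y\in K)$, where $Y$ is normal with rational mean and an arbitrary rational positive semidefinite covariance matrix, or*
2. *the volume of $K\cap[0,1]^k$.*

*Suppose $p>0$. There is a deterministic algorithm which, given a rational $0<\varepsilon<1$ but no bound on $p$, returns $\hat p$ with $|\hat p-p|\le\varepsilon p$. Its running time is a polynomial in the input length multiplied by*
$$\exp\Big(C\log^{41}\frac{3km}{\varepsilon p}\Big).$$

Proof: We first check that the counting step can be done in rational arithmetic. In case 1, symmetric elimination writes the covariance matrix as $B\operatorname{diag}(d_j)B^\top$ with rational $B$ and $d_j\ge0$. For each unrounded node $x$ and each $j$, compute a rational number of the form $\sqrt{d_j}\,x_j'$ with $|x_j'-x_j|\le\omega$. In case 2, compute a rational number of the form $\Phi(x_j')$ with $|x_j'-x_j|\le\omega$. Since $|x_j|$ is bounded by a polynomial in $\ell$, polynomially many digits suffice. Theorem 3 permits these roundings, and membership in $K$ can then be decided exactly.

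Run the algorithm with absolute errors $\varepsilon_s=2^{-s}$, $s=1,2,\dots$, and stop as soon as $\hat p\ge(1+1/\varepsilon)\varepsilon_s$. At that point
$$|\hat p-p|\le\varepsilon_s\le\varepsilon(\hat p-\varepsilon_s)\le\varepsilon p.$$
The stopping condition holds once $\varepsilon_s\le\varepsilon p/3$. The time bound follows from Theorem 3(1). ■

In particular, every $k$-dimensional orthant probability of size at least $k^{-A}$ can be computed deterministically to relative error $k^{-A}$ with $\exp(O(\log^{41}k))$ nodes, for any fixed $A$.

## 7. Discussions and Conclusions

For polyhedral events under normal and uniform distributions, random discretization can be replaced by an explicit discretization of quasi-polynomial size. The guarantee holds for all polyhedra with $m$ constraints at once, and it remains quasi-polynomial when the error is far smaller than $1/k$. The geometric reason is Theorem 1: a polyhedron of normal measure $p$ has relative surface area polynomial in $\log(m/p)$, once $O(\log(m/p))$ directions are set aside.

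The result has clear limits. The exponent $41$ has not been optimized and rules out practical use. For fixed absolute error, earlier constructions for the normal distribution have a smaller exponent of $\log m$. For $p=e^{-ck}$, Theorem 4 gives no gain over exponential-time methods. The proof also uses continuity of the distribution in an essential way, and does not cover the discrete cube.

Independent points give the guarantee of Theorem 3, for a given distribution and with high probability, with $n$ polynomial in $k$, $m$ and $1/\varepsilon$. Whether an explicit list of polynomial size can do the same remains open.
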